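# A branch and bound algorithm with a scenario-independent number of nodes for two-stage convex 0-1 mixed-integer stochastic programs with discontinuous recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage convex 0-1 mixed-integer stochastic programs with $p$ continuous first stage variables and $m$ binary variables per scenario. The scenario costs must be bounded, but they may be discontinuous. We propose a randomized decomposition algorithm, HBAB, that branches on general hyperplanes. If its convex subproblems are solved exactly, it always stops with a feasible solution and a proof of $\epsilon$-optimality. For fixed $p$, its expected number of nodes is polynomial in $2^m\Delta/\epsilon$, where $\Delta$ is the expected range of the scenario cost. First stage binary variables are enumerated. The bound involves neither the number of scenarios nor any other data. Up to logarithms, the exponent is $p(p+1)$, or at most $p\sqrt{4p+1}$ if nodes may overlap, and with convex hull relaxations it cannot be less than $p$. The main tool is a new cutting lemma for arbitrary convex sets. For $p=2$, no such bound holds for branching on variables. Each subproblem of HBAB couples at most $p$ scenarios, and for $p\ge2$ we prove in an oracle model that no deterministic algorithm coupling fewer scenarios has finite $\epsilon$-convergence.

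**Keywords** Stochastic programming · Integer recourse · Branch and bound · Helly's theorem · Cuttings

## 1 Introduction

A two-stage stochastic program chooses a decision before the uncertainty is revealed and a recourse action afterwards [4]. The uncertainty is described by $N$ scenarios, and decomposition algorithms aim at an effort that grows only linearly with $N$. With integer recourse and continuous first stage variables, the scenario relaxations leave a gap, which is usually closed by branching on the first stage variables. The effort per node is then linear in $N$, but little is known about the number of nodes.

For linear problems, Carøe and Schultz [8] combine such branching with Lagrangean relaxation, and Sherali and Zhu [20] combine it with convexified subproblems. Ahmed et al. [1] obtain finite termination for pure integer recourse by branching on tender variables. Other methods close the gap with stronger cuts [14] or a generalized dual [21]. Dey et al. [12] bound the size of the tree for random binary packing problems.

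For nonlinear problems, Li and Grossmann [17] propose the algorithm GBDBAB. It builds the convex hull of every scenario over a box and splits the box at the solution of the relaxation. They prove finite $\epsilon$-convergence under a continuity assumption, and they observe trees of at most three nodes with up to 300 scenarios. Cao and Zavala [7] use a weaker bound that is computed scenario by scenario. Robertson et al. [19] show that the convergence order of such schemes depends on the regularity of the value functions; see also [15]. The iteration bounds of Zhang and Sun [22] involve Lipschitz or exact penalty constants.

Binary recourse variables make the value functions discontinuous, so these constants may not exist. This has real consequences. The continuity assumption is stated in [17] to hold for every bounded problem, but section 4 gives a bounded problem on which it fails and GBDBAB does not stop. Two questions therefore remain. What does finite $\epsilon$-convergence require? Can the number of nodes be bounded independently of $N$?

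In this paper, we answer both questions for a fixed number $p$ of continuous first stage variables, assuming bounded scenario costs and exactly solved subproblems. Subproblems with $p$ scenarios suffice, and for $p\ge2$ subproblems with $p-1$ scenarios do not (Theorems 3 and 6). With general hyperplanes, the number of nodes is bounded by a polynomial in $2^m\Delta/\epsilon$ alone (Theorems 3 and 4). We know of no earlier bound for this class that is independent of both $N$ and the regularity of the data. The optimal exponent lies between $p$ and $p\sqrt{4p+1}$ (Theorems 4 and 5), and we do not determine it.

The upper bounds rest on Theorem 2, which extends the cutting lemma [9; 10; 18] from hyperplanes to arbitrary convex sets, with a necessarily weaker conclusion. Its proof uses known ingredients. These are small bases of convex programs [3], as in the scenario approach [6], and the sampling argument of Clarkson [10], known in learning theory as sample compression [13]. It also replaces convex sets by polyhedra, an idea used for Radon-type theorems in [2].

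## 2 Background

We write $[s]=\{1,\dots,s\}$. Constants hidden by $O_p$ depend only on $p$. Throughout, $X\subset\mathbb R^p$ is a nonempty compact convex set inside a full-dimensional box $X_0$. We use Helly's theorem [18].

**Theorem 1** *A finite family of convex sets in $\mathbb R^p$ with empty intersection has a subfamily of at most $p+1$ sets with empty intersection.*

Let $C_1,\dots,C_s$ be compact convex subsets of $X$. For $B\subseteq[s]$, put $I_B=X\cap\bigcap_{i\in B}C_i$. If $I_B\ne\emptyset$, let $x_B$ be its lexicographically smallest point. The following two lemmas are standard.

**Lemma 1** *(a) If $I_A\neq\emptyset$, then $x_A=x_B$ for some $B\subseteq A$ with $|B|\le p$. (b) A family of $s$ convex subsets of $X_0$ has at most $(s+1)^p$ maximal subfamilies with a common point.*

*Proof* (a) The points of $X$ that are lexicographically smaller than $x_A$ form a convex set that misses $I_A$. By Theorem 1, it misses $I_B$ for some $B\subseteq A$ with $|B|\le p$.

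(b) Pick a common point for every subfamily that has one, and shrink each set to the convex hull of the picked points that it contains. The sets become compact and keep their intersection pattern. A maximal subfamily $A$ consists exactly of the sets containing $x_A$. By (a), applied with $X=X_0$, there are at most $(s+1)^p$ such points. ∎

**Lemma 2** *Consider $H$ hyperplanes, including those of the facets of $X_0$. The cells into which they divide $X_0$ can be triangulated with at most $(2H)^p$ simplices in total, using only vertices of the arrangement.*

*Proof* Take the bottom-vertex triangulation [18]. Each simplex comes from a flag $G_0\subset\dots\subset G_p$ of faces of a cell, with $\dim G_j=j$. The affine hulls of these faces are determined by an ordered list of $p$ hyperplanes, and this list determines $G_0$. Given $G_{j-1}$ and the affine hull of $G_j$, there are at most two choices for $G_j$. ∎

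## 3 Overview of basic ideas

Once the binary variables of a scenario are fixed, the first stage decisions that keep its cost below a given level form a convex set. The lower bound at a node gives credit for every such set that meets the node. The bound is too optimistic when these sets cannot be reached by a single decision.

Making the nodes small does not resolve this, because sets can be arbitrarily close without intersecting. Nor can we keep the boundaries of the sets out of the nodes, because they are curved. We ask for something weaker: almost all sets that meet a node should have a common point, which may lie outside the node. That point is a feasible solution whose cost is close to the bound at the node.

By Theorem 1, every obstruction involves at most $p+1$ sets, and $p+1$ hyperplanes remove it. In section 4, we remove all obstructions within a random sample of the sets and show that this suffices for all scenarios at once. In section 5, we lower the exponent by removing obstructions sequentially. Section 6 gives the lower bounds.

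## 4 Helly-based branch and bound algorithm

We first fix the binary first stage variables. If there are $m_0$ of them, the algorithm is applied to each feasible assignment, and all counts are multiplied by at most $2^{m_0}$. The remaining problem is

$$(P)\qquad v^*=\min_{x\in X}F(x),\qquad F(x)=\sum_{\omega\in\Omega}\tau_\omega f_\omega(x),\tag{1}$$

$$f_\omega(x)=\min\{c^Tx+d_\omega^Ty:\ (x,y)\in S_\omega\},\qquad S_\omega=\bigcup_{r=1}^K S_{\omega r}.\tag{2}$$

Here $|\Omega|=N$, and the $\tau_\omega>0$ are probabilities. Each $S_{\omega r}$ is a compact convex set, possibly empty, whose constraints include $x\in X$. With $m$ binary variables per scenario, $r$ runs over their $K=2^m$ assignments.

**Assumption 1** Numbers $\alpha_\omega,\beta_\omega$ are known such that $\alpha_\omega\le f_\omega(x)\le\beta_\omega$ for all $x\in X$.

Under the hypotheses of [17], namely compactness and relatively complete recourse, such numbers are given by the bounds on the variables. We put $\Delta=\sum_\omega\tau_\omega(\beta_\omega-\alpha_\omega)$ and take $0<\epsilon\le\Delta$.

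A node is a compact convex set $P\subseteq X_0$. It has two lower bounds, both equal to $+\infty$ if $P$ misses $X$:

$$v_0(P)=\sum_\omega\tau_\omega\min_{x\in P\cap X}f_\omega(x),\tag{3}$$

$$v(P)=\min\Big\{c^Tx+\sum_\omega\tau_\omega d_\omega^Ty_\omega:\ (x,y_\omega)\in\operatorname{conv}\{(x',y')\in S_\omega:x'\in P\}\ \ \forall\omega\Big\}.\tag{4}$$

The first is the bound of [7]. The second is the convex hull relaxation of [17], with all first stage constraints included in the convexification. Clearly $v_0(P)\le v(P)\le\min_{P\cap X}F$. We prove upper bounds on the number of nodes for $v_0$ and lower bounds for $v$, so all results apply to both.

We begin with the geometry. Let $C_1,\dots,C_s$ be nonempty compact convex subsets of $X$. A *conflict* is a minimal $B\subseteq[s]$ with $I_B=\emptyset$. By Theorem 1, it has at most $p+1$ elements, so there are at most $s^{p+1}$ conflicts.

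**Proposition 1** *Every conflict $B$ has affine functions $\ell_{B,i}$, $i\in B$, such that*

$$\ell_{B,i}<0\ \text{ on }C_i,\qquad \sum_{i\in B}\ell_{B,i}\ge0\ \text{ on }\mathbb R^p.\tag{5}$$

*They depend only on the ordered list $(C_i)_{i\in B}$. All conflicts and their functions can be found with $O_p(s^{p+1})$ convex programs, each involving at most $p$ of the sets.*

*Proof* Let $D_1,\dots,D_k$ be nonempty closed convex sets with no common point, all but at most one of them compact. Solve

$$\gamma=\min\Big\{\sum_i\|\bar x-z_i\|^2:\ \bar x\in\mathbb R^p,\ z_i\in D_i\Big\}.$$

The minimum is attained and positive. Put $g_i=\bar x-z_i$. Optimality gives $\sum_ig_i=0$ and $g_i^T(x-z_i)\le0$ on $D_i$. Hence $\sum_ig_i^T(x-z_i)=\gamma$ for all $x$. The functions

$$\ell_i(x)=g_i^T(x-z_i)-\gamma/k\tag{6}$$

are negative on $D_i$ and sum to zero. They do not depend on the chosen minimizer: the $g_i$ are unique by strict convexity, and $g_i^Tz_i$ is the maximum of $g_i^Tx$ over $D_i$. This settles the conflicts with $|B|\le p$.

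Now let $|B|=p+1$, and suppose that every $p$ of its sets intersect. Let $J_i$ be the range of the coordinate $x_1$ on $I_{B\setminus\{i\}}$, a compact interval. If all $J_i$ contain a number $t$, then Theorem 1 in the hyperplane $x_1=t$ shows that $I_B\ne\emptyset$. Otherwise, take the first pair $i,j$ with $\max J_i<\min J_j$, and let $a$ be the midpoint of these two numbers. In this case $B$ is a conflict.

Apply (6) to the sets indexed by $B\setminus\{i\}$ and the halfspace $x_1\ge a$. The function attached to the halfspace is negative on it, so it equals $\lambda(a-x_1)-\kappa$ with $\lambda\ge0$ and $\kappa>0$. The other $p$ functions sum to $\lambda(x_1-a)+\kappa$. They are all negative at a common point, so $\lambda>0$. After division by $\lambda$, their sum is at least $x_1-a$.

In the same way, the sets indexed by $B\setminus\{j\}$ have functions that are negative on them and whose sum is at least $a-x_1$. For each index in $B$, add the one or two functions attached to it. This gives (5). ∎

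Each $\ell_{B,i}$ is either a negative constant or vanishes on a hyperplane, which we call a *conflict hyperplane*. We call a simplex $\Sigma\subseteq X_0$ *admissible* if it has the following two properties.

1. Its vertices are vertices of the arrangement of the conflict hyperplanes and the facet hyperplanes of $X_0$.
2. The set $A(\Sigma)=\{i:C_i\cap\Sigma\ne\emptyset\}$ contains no conflict.

For an admissible simplex, the point $x_\Sigma=x_{A(\Sigma)}$ exists. By Lemma 1, it is one of the at most $(s+1)^p$ points $x_B$ with $|B|\le p$.

**Proposition 2** *The box $X_0$ can be subdivided into $O_p(s^{p(p+1)})$ admissible simplices.*

*Proof* Apply Lemma 2 to the at most $(p+1)s^{p+1}$ conflict hyperplanes. Let $z$ be an interior point of a resulting simplex $\Sigma$, and let $B$ be a conflict. By (5), $\ell_{B,i}(z)\ge0$ for some $i\in B$. This function is not constant, and its zero set does not cross the interior of $\Sigma$. Hence $\ell_{B,i}\ge0$ on $\Sigma$, and $C_i$ misses $\Sigma$. ∎

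Next, let $\mathcal C$ be a finite indexed family of compact convex subsets of $X$, with a probability distribution $\mu$. We say that $C\in\mathcal C$ *violates* a pair $(\Sigma,x)$ if $C$ meets $\Sigma$ and $x\notin C$.

**Proposition 3** *There is a constant $\kappa_p$ with the following property. Let $0<\delta\le1/2$. Draw $s=\lceil\kappa_p\delta^{-1}\log\delta^{-1}\rceil$ sets independently from $\mu$, and discard the empty ones. With probability at least $1/2$, every simplex $\Sigma$ that is admissible for the sample satisfies*

$$\mu\{C:\ C\text{ violates }(\Sigma,x_\Sigma)\}\le\delta.\tag{7}$$

*Proof* An admissible simplex has $p+1$ vertices. Each vertex is determined by $p$ hyperplanes, and each hyperplane by at most $p+1$ sampled sets. The point $x_\Sigma$ is determined by at most $p$ sampled sets. Put $D=p(p+1)^2+p$.

For any sequence of $D$ members of $\mathcal C$, list all pairs $(\Sigma,x)$ that can be formed in this way from ordered selections of its members and from facets of $X_0$. The list depends only on the sequence, and its length is at most a constant $\Gamma_p$. Every pair $(\Sigma,x_\Sigma)$ with $\Sigma$ admissible appears in the list of some $D$ positions of the sample, repetitions allowed. By the definition of $x_\Sigma$, no sampled set violates this pair.

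Fix $D$ positions and condition on their draws. The list is now fixed, and at least $s-D$ other draws are independent of it. If the violators of a listed pair have measure greater than $\delta$, the probability that none is drawn is at most $(1-\delta)^{s-D}$. Thus (7) fails for some admissible simplex with probability at most

$$\Gamma_p\,s^De^{-\delta(s-D)}.$$

This is at most $1/2$ if $\kappa_p$ is large enough. ∎

Propositions 2 and 3 together give the following cutting lemma.

**Theorem 2** *Let $\mu$ be a probability distribution on a finite family of compact convex subsets of $X$, and let $0<\delta\le1/2$. Then $X_0$ can be subdivided into $O_p\big((\delta^{-1}\log\delta^{-1})^{p(p+1)}\big)$ simplices such that, for each simplex, all the sets that meet it contain a common point of $X$, apart from a subfamily of measure at most $\delta$.*

The constant does not depend on the number of sets or on the complexity of their descriptions. The classical conclusion, that few boundaries cross each cell, is already false for a single disk in the plane.

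We now apply Theorem 2 to $(P)$. Put $L=\lceil2\Delta/\epsilon\rceil$ and $h_\omega=(\beta_\omega-\alpha_\omega)/L$. For $\omega\in\Omega$, $r\in[K]$ and $l=0,\dots,L-1$, define the level set

$$C_{\omega rl}=\{x:\ \exists y,\ (x,y)\in S_{\omega r},\ c^Tx+d_\omega^Ty\le\alpha_\omega+lh_\omega\}.\tag{8}$$

It is a compact convex subset of $X$. We give it the probability $\tau_\omega h_\omega/(K\Delta)$. These probabilities sum to one and define $\mu$.

**Proposition 4** *Let $\delta=\epsilon/(2K\Delta)$. If $x\in X$ and the level sets that violate $(\Sigma,x)$ have measure at most $\delta$, then $F(x)\le v_0(\Sigma)+\epsilon$.*

*Proof* We may assume that $\Sigma$ meets $X$. Let $u_\omega=\min_{\Sigma\cap X}f_\omega$, and let $r$ be an assignment that attains this minimum. Every $l$ with

$$u_\omega\le\alpha_\omega+lh_\omega<f_\omega(x)$$

gives a violator $C_{\omega rl}$. If scenario $\omega$ has $n_\omega$ violators, then $f_\omega(x)-u_\omega\le(n_\omega+1)h_\omega$. Therefore

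$$F(x)-v_0(\Sigma)\le\sum_\omega\tau_\omega h_\omega n_\omega+\sum_\omega\tau_\omega h_\omega\le K\Delta\delta+\Delta/L\le\epsilon.\qquad∎$$

The algorithm can now be stated.

**Algorithm HBAB**

**Step 0: Initialization Step.** Set the upper bound $V=+\infty$ and the round counter $k=1$. Take $\delta$ from Proposition 4 and $s$ from Proposition 3. Put $k_{\max}=\lceil p(p+1)\log_2(NKL)\rceil$.

**Step 1: Sampling Step.** If $k\le k_{\max}$, draw $s$ level sets from $\mu$. Otherwise, take all level sets. Discard the empty ones, and compute the conflicts and their hyperplanes by Proposition 1.

**Step 2: Upper Bounding Step.** For every $B$ with $|B|\le p$ and $I_B\ne\emptyset$, compute $x_B$ and $F(x_B)$. Update $V$ and the incumbent.

**Step 3: Branching Step.** Start from the node $X_0$. Fathom every node $P$ with $v_0(P)\ge V-\epsilon$. Split any other node along a conflict hyperplane that crosses its interior. If there is no such hyperplane, replace the node by its simplices from Lemma 2. These are bounded but not split again.

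**Step 4: Termination Step.** If all leaves are fathomed, return the incumbent. Otherwise, increase $k$ by one and go to Step 1.

**Theorem 3** *Suppose that Assumption 1 holds and that the convex subproblems are solved exactly. Put $\rho=2K\Delta/\epsilon$ and $e=p(p+1)$. For every outcome of the sampling, HBAB stops with a point $\hat x\in X$ such that $F(\hat x)\le v^*+\epsilon$. In expectation, it uses*

- *$O_p((\rho\log\rho)^{e})$ nodes;*
- *$O_p((\rho\log\rho)^{p+1})$ convex programs that contain at most $p$ scenarios each; and*
- *$O_p(NK(\rho\log\rho)^{e})$ further convex programs that contain one scenario each.*

*Proof* The leaves cover $X$. If all of them are fathomed, then $v^*\ge V-\epsilon$, so the returned point is $\epsilon$-optimal.

Suppose that (7) holds in some round. Every simplex $\Sigma$ of Step 3 is admissible by the proof of Proposition 2, and $x_\Sigma$ was evaluated in Step 2. Proposition 4 gives $V\le F(x_\Sigma)\le v_0(\Sigma)+\epsilon$, so the algorithm stops. By Proposition 3, this happens with probability at least $1/2$ in each random round. In round $k_{\max}+1$ it happens surely, because no level set violates $(\Sigma,x_\Sigma)$.

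A random round has $O_p(s^e)$ nodes. Each bound $v_0(P)$ and each value $F(x_B)$ takes at most $NK$ convex programs with one scenario. The conflicts and the points $x_B$ take $O_p(s^{p+1})$ convex programs with at most $p$ scenarios. The expected number of random rounds is at most two.

The last round obeys the same bounds with $NKL$ in place of $s$. It is reached with probability at most $2^{-k_{\max}}\le(NKL)^{-p(p+1)}$, so it does not affect the orders of the expectations. ∎

Without Assumption 1, the number of nodes is still polynomial in $N$, with no dependence on the numerical data.

**Corollary 1** *Drop Assumption 1, and allow $f_\omega(x)=+\infty$. Suppose that a feasible solution of value $V_0$ is known, and that $G=V_0-v_0(X_0)>0$. For $0<\theta\le1$, the gap can be reduced to $\theta G$ with $O_p((\rho\log\rho)^{p(p+1)})$ nodes in expectation, where $\rho=2(K+1)N/\theta$.*

*Proof* Put $\alpha_\omega=\min_Xf_\omega$ and $\beta_\omega=\alpha_\omega+G/\tau_\omega$. Replace $f_\omega$ by $\min\{f_\omega,\beta_\omega\}$. This adds one convex piece and gives $\Delta=NG$. The new objective $\tilde F$ is at most $F$, so its node bounds are valid for $(P)$. If $f_\omega(x)\ge\beta_\omega$ for some $\omega$, then $\tilde F(x)\ge V_0$. Otherwise $\tilde F(x)=F(x)$. Apply Theorem 3 with $\epsilon=\theta G$. The better of $\hat x$ and the known solution has true cost at most $\tilde F(\hat x)$. ∎

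**An illustrative example**

Let $X=[0,1/4]$ and $c=0$, with two equally likely scenarios:

$$f_1(x)=\min\{2y_1:\ x\le y_1,\ y_1\in\{0,1\}\},\qquad f_2(x)=\min\{-2y_2:\ y_2^2\le x,\ 0\le y_2\le1\}.$$

This problem is compact, has smooth convex constraints and has relatively complete recourse. Its objective is $F(0)=0$ and $F(x)=1-\sqrt x\ge1/2$ for $x>0$.

Run GBDBAB with exactly solved node problems. At a node $[0,u]$, relaxation (4) minimizes $x/u-\sqrt x$. The unique solution is $u^2/4$, with value $-u/4$. GBDBAB evaluates $F$ at this point and branches there, which creates the node $[0,u^2/4]$ of the same form. The point $x=0$ is never evaluated. The upper bound stays at least $1/2$ and the lower bound stays negative, so GBDBAB does not stop for any $\epsilon\le1/2$. The solutions approach the boundary of their nodes, so this also violates the assumption in [17]. HBAB finds $x_\emptyset=0$ in Step 2.

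This particular example could be repaired by evaluating the vertices of each box. Theorem 6 shows that for $p\ge2$ no repair based on single-scenario subproblems works in general.

## 5 A sequential sparsification scheme

Proposition 2 cuts every part of $X_0$ with all conflict hyperplanes. We now show that each point needs only a short list of them, and that few different lists suffice for all points. Simplices from different lists may overlap, which does not affect the validity of the lower bound. The repeated sampling below follows Clarkson [11] and the filtering method of [16]. Lemma 1(b) is what keeps the number of lists small.

For a set $\mathcal L$ of conflicts, enlarge each $C_i$ to the convex set

$$C_i(\mathcal L)=\{x\in X_0:\ \ell_{B,i}(x)<0\text{ for all }B\in\mathcal L\text{ with }i\in B\},$$

and put $A_{\mathcal L}(z)=\{i:z\in C_i(\mathcal L)\}$. By (5), $A_{\mathcal L}(z)$ contains no member of $\mathcal L$. It can only shrink when $\mathcal L$ grows.

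**Lemma 3** *Let $\mathcal T$ be a family of $M$ subsets of $[s]$, and let $T\ge s$ be an integer. There is $\mathcal S\subseteq\mathcal T$ with $|\mathcal S|\le T$ such that every $A\subseteq[s]$ containing no member of $\mathcal S$ contains at most $sM/T$ members of $\mathcal T$.*

*Proof* If $M=0$, there is nothing to prove. Otherwise, draw $T$ members of $\mathcal T$ uniformly and independently. A set $A$ that contains more than $sM/T$ members contains none of the drawn ones with probability at most $e^{-s}$. There are $2^s<e^s$ sets $A$. ∎

**Proposition 5** *For every integer $R$ with $1\le R\le p$, the box $X_0$ can be covered by $O_p(s^{p(R+p/R)})$ admissible simplices.*

*Proof* Put $T=\lceil s^{1+p/R}\rceil$. We construct states $(\mathcal L,A)$ at depths $j=0,\dots,R-1$, where $\mathcal L$ is a set of conflicts and $A\subseteq[s]$. They will have the following properties.

(i) There are at most $(s+1)^{pj}$ states at depth $j$, and each has $|\mathcal L|\le jT$.

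(ii) In each state at depth $j$, the set $A$ contains at most $s^{p+1-jp/R}$ conflicts.

(iii) Every $z\in X_0$ has a state at depth $j$ with $A_{\mathcal L}(z)\subseteq A$.

At depth $0$, take the single state $(\emptyset,[s])$. Given a state $(\mathcal L,A)$, apply Lemma 3 to the conflicts contained in $A$, and put $\mathcal L'=\mathcal L\cup\mathcal S$. Create a child $(\mathcal L',A')$ for every maximal $A'\subseteq A$ such that the sets $C_i(\mathcal L')$, $i\in A'$, have a common point.

Property (i) follows from Lemma 1(b). By (5), $A'$ contains no member of $\mathcal S$. Lemma 3 and $s/T\le s^{-p/R}$ then give (ii). For (iii), suppose that $A_{\mathcal L}(z)\subseteq A$. Then $A_{\mathcal L'}(z)\subseteq A$, and the enlarged sets with these indices have the common point $z$. Hence $A_{\mathcal L'}(z)$ lies in some $A'$.

At depth $R-1$, each $A$ contains at most $s^{1+p/R}\le T$ conflicts. Add all of them to $\mathcal L$, obtaining a list $\mathcal L^*$ of at most $RT$ conflicts. Apply Lemma 2 to the hyperplanes of $\mathcal L^*$. The set $A_{\mathcal L^*}(z)$ is constant on the interior of each resulting simplex. Keep the simplices for which this set contains no conflict.

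A kept simplex $\Sigma$ is admissible. Indeed, if $z$ is an interior point and $i\notin A_{\mathcal L^*}(z)$, then some $\ell_{B,i}$ is nonnegative on all of $\Sigma$, so $C_i$ misses $\Sigma$.

Now let $z\in X_0$ lie on no conflict hyperplane, and take its state at depth $R-1$ from (iii). The set $A_{\mathcal L^*}(z)$ lies in $A$ and contains no member of $\mathcal L^*$, so it contains no conflict at all. Hence a simplex of this state that contains $z$ is kept. The kept simplices thus cover a dense subset of $X_0$. Their union is closed, so they cover $X_0$. Their number is

$$(s+1)^{p(R-1)}\cdot O_p(T^p)=O_p\big(s^{pR+p^2/R}\big).\qquad∎$$

**Theorem 4** *If the simplices and nodes are allowed to overlap, Theorems 2 and 3 hold with the exponent $p(p+1)$ replaced by*

$$e(p)=\min_{1\le R\le p}p\,(R+p/R)\ \le\ p\sqrt{4p+1},$$

*where $R$ ranges over the integers.*

*Proof* Proposition 3 holds for all admissible simplices at once, so Proposition 5 can replace Proposition 2. In Step 3, the simplices of Proposition 5 become the children of the root. Constructing them requires no further scenario subproblems. Since $p+1\le e(p)\le p(p+1)$, the counts in the proof of Theorem 3 carry over.

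For the inequality, choose $R$ with $R(R-1)\le p\le R(R+1)$. Then $|R-p/R|\le1$, and $(R+p/R)^2=4p+(R-p/R)^2\le4p+1$. ∎

## 6 Lower bounds

An *$\epsilon$-certificate* is a finite cover of $X$ by compact convex sets $P$ with $v(P)\ge v^*-\epsilon$. The leaves of any completed spatial branch and bound tree that uses (3) or (4) form one. All problems in this section have $X=[0,1]^p$, $c=0$, equally likely scenarios and scenario costs in $[0,1]$.

### 6.1 The number of nodes

**Theorem 5** *Let $p,m\ge1$, $K=2^m$, $k_0=2p(p+1)$ and $0<\epsilon\le1/(2k_0+2)$. There is a problem with linear constraints and $m$ binary variables per scenario for which every $\epsilon$-certificate has at least*

$$\left(\frac{K}{8(k_0+1)\epsilon}\right)^{p}$$

*members.*

*Proof* Put $n=\lfloor1/(2\epsilon)\rfloor\ge k_0+1$ and $g=1/((K-1)n+1)$. Call the numbers $lg$, $1\le l\le(K-1)n$, breakpoints, and divide them into $n$ classes according to $l$ modulo $n$. Each class divides $[0,1]$ into $K$ closed intervals.

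For each coordinate $j$ and each class, introduce a pair of scenarios. The first costs $0$ if $x_j$ lies in an even-numbered interval of the class, and $1$ otherwise. The second does the same for the odd-numbered intervals. There are $2pn$ scenarios.

These costs have linear formulations with a binary vector $b\in\{0,1\}^m$. Assign a code $r$ to each of the $K/2$ free intervals, and assign the remaining codes to the interval $[0,1]$ with cost $1$. Let $[a_r,a'_r]$ and $q_r$ be the interval and cost of code $r$. The Hamming distance $d(b,r)$ is affine in $b$. Minimize $q\in[0,1]$ subject to

$$a_r-d(b,r)\le x_j\le a'_r+d(b,r),\qquad q\ge q_r-d(b,r)\qquad\forall r.$$

The two costs of a pair sum to $1$, except at a breakpoint of its class, where both vanish. Each coordinate of $x$ is a breakpoint of at most one class, so $v^*=\frac12-\frac1{2n}$.

Let $P\subseteq X$ be a full-dimensional member of a certificate, with centroid $\bar x$. For every $z\in P$, the point $\bar x-(z-\bar x)/p$ lies in $P$ [5]. Thus $\bar x$ is a convex combination of two points of $P$ that gives weight $1/(p+1)$ to $z$.

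Evaluate relaxation (4) at $\bar x$. In each pair, one scenario costs $0$ and the other at most $1$. If $P$ contains a point $z$ at which both scenarios cost $0$, the convexified cost of the other is at most $p/(p+1)$. If $k$ pairs have such a point in $P$, then

$$\frac12-\frac1{2n}-\epsilon\ \le\ v(P)\ \le\ \frac12-\frac{k}{2p(p+1)n}.$$

It follows that $k\le p(p+1)(1+2n\epsilon)\le k_0$.

Any $k_0+1$ consecutive breakpoints belong to different classes. Each coordinate projection of $P$ therefore contains at most $k_0$ breakpoints and has length at most $(k_0+1)g$. The volume of $P$ is at most $((k_0+1)g)^p$. Since $1/g\ge K/(8\epsilon)$, the claim follows. ∎

### 6.2 Branching on variables

**Proposition 6** *For $p=2$ and every $0<\gamma<1/3$, there is a linear problem with two scenarios and one binary variable per scenario such that, for $\epsilon<1/4$, every $\epsilon$-certificate consisting of axis-parallel boxes has at least $1/(3\gamma)$ members. One general hyperplane closes the gap.*

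*Proof* Each scenario minimizes its binary variable $b$. The first has the constraint $x_1-x_2\ge\gamma-2b$, and the second has $x_2-x_1\ge\gamma-2b$. Then $v^*=1/2$, and $v_0=1/2$ on both sides of the line $x_1=x_2$.

Suppose that a box $P$ contains $(t,t)$ and $(t+3\gamma,t+3\gamma)$. It then contains the square that they span. The center of this square is a convex combination that gives weight $3/4$ to a point with $x_1-x_2=\gamma$ and weight $1/4$ to a point with $x_1-x_2=-3\gamma$. The convexified cost of the first scenario at the center is thus at most $1/4$, and the same holds for the second. So $v(P)\le1/4$, and $P$ is not in the certificate. Covering the diagonal requires at least $1/(3\gamma)$ boxes. ∎

### 6.3 The number of scenarios in a subproblem

We consider algorithms that access the scenario constraints only through subproblems. A *subproblem on $J\subseteq\Omega$* has as its variables finitely many points, and possibly auxiliary variables from a compact set. Each point must lie in $S_\omega$, or in its continuous relaxation, for a specified $\omega\in J$. The algorithm may choose any lower semicontinuous objective, and may use the value $+\infty$ to impose further constraints.

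The answer is either a report of infeasibility or a minimizer, together with the values and gradients of the constraint functions at its points. It may also include finitely many linear inequalities that are valid for the sets involved. This model covers recourse evaluations, Lagrangean subproblems and Benders subproblems over convex hulls.

The *width* of an algorithm is the largest $|J|$ that it uses. It has *finite $\epsilon$-convergence* if, on every instance and for all correct answers, it stops with an $\epsilon$-optimal point. GBDBAB has width one. With any fixed outcome of its sampling, HBAB is a deterministic algorithm of width at most $p$ with finite $\epsilon$-convergence.

**Theorem 6** *Let $p\ge2$ and $\epsilon<1/p$. No deterministic algorithm of width at most $p-1$ has finite $\epsilon$-convergence. This holds even for problems with smooth convex constraints, relatively complete recourse and one binary variable per scenario.*

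*Proof* We use $p$ scenarios, with indices taken modulo $p$. Scenario $j$ is

$$\min\{b:\ w=x_j,\ \ \varphi_j(w)-x_{j+1}\le2b,\ \ w\in[0,1],\ b\in\{0,1\}\},$$

where $\varphi_j\in C^\infty(\mathbb R)$ is convex and at most $2$ on $[0,1]$.

Call a tuple $\psi=(\psi_1,\dots,\psi_p)$ of smooth functions *tangent at $a\in(0,1)^p$* if $\psi_j'>0$ and $\psi_j''>0$ everywhere, $\psi_j<2$ on $[0,1]$, and

$$\psi_j(a_j)=a_{j+1}\quad\forall j,\qquad\prod_j\psi_j'(a_j)=1.\tag{9}$$

The composition $\Psi=\psi_p\circ\dots\circ\psi_1$ is then strictly convex and tangent to the identity at $a_1$. In the instance defined by $\psi$, a point $x$ of cost zero satisfies $x_1\ge\Psi(x_1)$, and hence $x_1=a_1$. By cyclic symmetry, $x=a$. Thus $a$ has cost zero, and every other point has cost at least $1/p$.

An adversary maintains an instance $\varphi$, finite sets $Z_j\subset\mathbb R$, and a tuple $\psi$ tangent at some $a$, such that

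$$\psi_j\ge\varphi_j\text{ on }\mathbb R,\qquad\psi_j=\varphi_j\text{ on }Z_j,\qquad\psi_j(a_j)>\varphi_j(a_j)\qquad\forall j.\tag{10}$$

Initially $\psi_j(w)=e^{w-1/2}-1/2$, $\varphi_j=\psi_j-1$, $a_j=1/2$ and $Z_j=\emptyset$.

Each subproblem omits some scenario $i$. The adversary sets $\varphi_j=\psi_j$ for all $j\ne i$ and answers according to $\varphi$. It adds to $Z_j$ the $w$-coordinates of the points returned for scenario $j$. It then restores (10) in three steps. Below, a cutoff is a smooth compactly supported function with values in $[0,1]$.

1. Choose a cutoff $\chi_i$ that equals $1$ near $a_i$ and is supported in $\{\psi_i>\varphi_i\}$. Choose $t\ne a_{i+1}$ close to $a_{i+1}$. Define $\tilde a_{i+1}=t$ and $\tilde a_{j+1}=\psi_j(\tilde a_j)$ for $j\ne i$. The $\psi_j$ are strictly increasing and the $Z_j$ are finite, so $t$ can be chosen with $\tilde a_j\notin Z_j$ for all $j\ne i$.

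2. For each $j\ne i$, choose a cutoff $\chi_j$ that equals $1$ near $\tilde a_j$ and vanishes on $Z_j$. Add $\eta\chi_j$ to $\psi_j$, with $\eta>0$ small, and recompute $\tilde a$ from $t$. For small $\eta$, we still have $\chi_j(\tilde a_j)=1$.

3. Add $(\lambda+\nu(w-\tilde a_i))\chi_i(w)$ to $\psi_i$, where $\lambda$ and $\nu$ are chosen so that (9) holds at $\tilde a$.

By taking first $t$ close enough to $a_{i+1}$ and then $\eta$ small enough, we can make $\lambda$ and $\nu$ arbitrarily small. The new tuple is then tangent at $\tilde a\ne a$ and satisfies (10). At the $k$-th subproblem, we make all changes of $\psi$ smaller than $2^{-k}$ in the $C^k$ norm.

Every answer remains correct for every later tuple $\psi$. Indeed, such a tuple lies above the instance used for the answer and agrees with it at the returned points. The feasible sets have only shrunk, so minimizers, reports of infeasibility and valid inequalities remain correct. The gradients also agree, because the two functions touch at those points.

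Suppose that the algorithm stops and returns $\hat x$. If $\hat x=a$, the adversary carries out one more round with $J=\emptyset$, which moves $a$. On the instance $\psi$, all answers were correct, and $\hat x$ is not $\epsilon$-optimal.

If the algorithm never stops, the tuples $\psi$ converge to smooth convex functions that are at most $2$ on $[0,1]$. The limit also lies above each instance used and agrees with it at the returned points. It therefore defines an instance on which all answers are correct and the algorithm runs forever. ∎

## 7 Conclusion

For a fixed number $p$ of continuous first stage variables and bounded scenario costs, discontinuous recourse does not prevent scenario decomposition from scaling. If branching on general hyperplanes is allowed, a number of nodes polynomial in $2^m\Delta/\epsilon$ suffices, whatever the number of scenarios and the constraint data. The subproblems need to couple only $p$ scenarios. Both departures from the usual scheme are needed: boxes admit no such bound already for $p=2$, and in the subproblem model $p-1$ scenarios do not give finite $\epsilon$-convergence.

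The results assume exact solutions of the convex subproblems, and we have not tested HBAB computationally. The optimal exponent remains open. Up to logarithmic factors, it lies between $p$ and $p\sqrt{4p+1}$ for covers, and between $p$ and $p(p+1)$ for partitions.
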